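# Sharp cone positivity from Faber–Krahn inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let K be a proper cone with a θ-self-concordant barrier. A combination of vectors of K with independent standard Gaussian coefficients lies in K with probability at least the Gaussian tail at the largest zero of the Hermite function of order θ. This bound is optimal for every integer θ. For arbitrary independent symmetric coefficients, the worst case over such cones is $\Theta(\theta^{-1/2}\exp(-2\theta+2a\theta^{1/3}))$, where $-a=-2.338\ldots$ is the largest Airy zero. The proof transfers the Gaussian Faber–Krahn inequality to the discrete cube, losing an additive constant in the eigenvalue. The lower bounds also hold for p-norm cones, $2\le p<\infty$, with p in place of θ. This yields cones of dimension $N+1$ with sparsifiers of size $O(\varepsilon^{-2}\log N)$, whose barriers have parameter $\Omega(N)$ and whose duals need $N/2$ summands at error $1/4$.

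## 1 Introduction

A cone is proper if it is closed, convex and pointed, with nonempty interior. We use θ-self-concordant barriers as defined in [12, Section 1], without assuming logarithmic homogeneity. For $\theta\ge1$ put

$$b(\theta)=\inf\,\mathbb P\Big[\sum_i X_iv_i\in K\Big].$$

The infimum runs over proper cones K with a θ-self-concordant barrier, finite lists $v_i\in K$, and independent symmetric real random variables $X_i$. Let $b_G(\theta)$ be the same infimum for standard Gaussian $X_i$. Liu's sparsification theorem rests on the bound $b(\theta)\ge\exp(-2\theta)$ [12, Theorem 2.2]. We determine how far this bound can be raised.

Write $\varphi$ for the standard Gaussian density and $T(z)=\int_z^\infty\varphi$. For $\theta>0$, the Hermite function $\mathrm{He}_\theta$ is the solution of $u''-zu'+\theta u=0$ asymptotic to $z^\theta$ at $+\infty$. At integer orders it is the monic Hermite polynomial. Its largest real zero $h_\theta$ increases with θ. Set

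$$q(\theta)=T(h_\theta).$$

**Theorem 1.1** (Optimal cone positivity)**.** *There is an absolute constant $C_0$ such that, for every real $\theta\ge1$,*

$$q(\theta)\le b_G(\theta)\le q(\lfloor\theta\rfloor),\qquad q(\theta+C_0)\le b(\theta)\le q(\lfloor\theta\rfloor).$$

*In particular, $b_G(d)=q(d)$ for every integer $d\ge1$. If $-a$ is the largest zero of the Airy function, then*

$$b(\theta),\ b_G(\theta)=\Theta\big(\theta^{-1/2}\exp(-2\theta+2a\theta^{1/3})\big).$$

For example, $b_G(2)=T(1)$ and $b_G(3)=T(\sqrt3)$. We do not compute $C_0$, but it cannot be zero. Indeed, take three orthonormal vectors $y_i$ and the summands $(1,y_i)$ in the Lorentz cone. Uniform signs give $b(2)\le1/8<T(1)$.

The main step is an inequality on the discrete cube. For uniform $\sigma\in\{\pm1\}^m$, let $\sigma^i$ be σ with coordinate i reversed, and put

$$\mathcal E(f)=\sum_i\mathbb E\Big(\frac{f(\sigma)-f(\sigma^i)}2\Big)^2.$$

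**Theorem 1.2** (Faber–Krahn inequality on the cube)**.** *If $f:\{\pm1\}^m\to[0,\infty)$ is nonzero and $\mathcal E(f)\le\lambda\,\mathbb Ef^2$, then*

$$\mathbb P[f>0]\ge q(\lambda+C_0).$$

*For each fixed integer $\lambda\ge1$, some such functions have $\mathbb P[f>0]\le q(\lambda)+o(1)$ as $m\to\infty$.*

Thus an induced subgraph of the m-cube with spectral radius $m-2\lambda$ has density at least $q(\lambda+C_0)$. Among bounds independent of m, this is optimal within a constant factor.

For individual cones, the parameter θ itself can be improved exponentially. An ε-sparsifier of a list $v_i\in K$ with sum e is a vector $w\ge0$ with $\varepsilon e\pm(\sum_iw_iv_i-e)\in K$. As in [12], $\mathrm{sp}_K(\varepsilon,r)$ is the smallest support size that suffices for all interior sums under constraints $Aw=A\mathbf 1$ of rank at most r. We omit r when it is zero. Let

$$P_{p,N}=\{(t,x)\in\mathbb R\times\mathbb R^N:\|x\|_p\le t\}.$$

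**Theorem 1.3** (Exponential gaps)**.** *For $2\le p<\infty$ and every N, lists in $P_{p,N}$ satisfy both lower bounds of Theorem 1.1 with $\theta=p$, and*

$$\mathrm{sp}_{P_{p,N}}(\varepsilon,r)=O(p/\varepsilon^2+r),\qquad 0<\varepsilon<1.$$

*For an integer $p\ge3$ and $K=P_{p,2^p}$, every self-concordant barrier on K has parameter $\Omega(2^p)$, and*

$$\mathrm{sp}_K(1/4)=\Theta(p),\qquad \mathrm{sp}_{K^*}(1/4)=\Theta(2^p).$$

**Comparison with prior bounds.** Reis and Rothvoss [15, Theorem 29] obtain positivity probability $\exp(-2n)$ for $n\times n$ positive semidefinite matrices by hypercontractivity. Liu [12, Theorems 2.2 and 5.2] extends this to barriers and shows that the coefficient 2 is sharp. Theorem 1.1 improves both lower bounds by a stretched-exponential factor. Our matching examples are cones of elementary symmetric polynomials. We do not determine the second-order term for the positive semidefinite cone itself.

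The Gaussian lower bound combines Liu's Lemma 2.1 with Ehrhard's rearrangement [6]. Bounding the positivity set of a subharmonic function in this way goes back to Friedland and Hayman [8]. On the cube, the logarithmic Sobolev inequality gives density $\exp(-2\lambda)$, as used by Friedman and Tillich [9]. Samorodnitsky's refinement [17] tends to the same value as $m\to\infty$, and Bollobás, Lee and Letzter [3] treat sets of size $2^{o(m)}$. Our proof of Theorem 1.2 adapts Bobkov's two-point induction [2] and uses the slack in Gross's two-point inequality [10].

The general conic support bounds of Saunderson [18], Liu [12] and Friedland [7, Theorem 3.6] are at least linear in θ. For $P_{p,2^p}$ they therefore give nothing better than the order of the dimension. Barman's approximate Carathéodory theorem [1] gives $O(p/\varepsilon^2)$ for unconstrained sums on the axis of $P_{p,N}$. Theorem 1.3 is uniform up to the boundary. Its barrier lower bound is due to Bubeck, Cohen, Lee and Li [4].

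## 2 Energy from a potential

A *θ-potential* for a proper cone K is a continuous function $H\ge0$ on the ambient space with the following properties.

- It is positive exactly on $\operatorname{int}K$.
- It is convex and nondecreasing along every direction in K.
- It satisfies $H(\rho x)\ge\rho^\theta H(x)$ for $0<\rho\le1$.

If $\phi$ is a θ-self-concordant barrier, the zero extension of $\exp(-\phi)$ is a θ-potential [12, Lemma 2.1].

Let $\gamma_m$ be standard Gaussian measure on $\mathbb R^m$. The next lemma differentiates the noise inequality of [15, Lemma 18] and [12, Theorem 2.2].

**Lemma 2.1.** *Let H be a θ-potential, $v_0\in\operatorname{int}K$, and $v_1,\dots,v_m\in K$. The function $f(x)=H(v_0+\sum_{i=1}^mx_iv_i)$ satisfies $f(\mathbf 1)>0$, belongs to $W^{1,2}(\gamma_m)$, and obeys*

$$\mathcal E(f)\le\theta\,\mathbb Ef(\sigma)^2,\qquad \int|\nabla f|^2\,d\gamma_m\le\theta\int f^2\,d\gamma_m.$$

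*Proof.* The point $v_0+\sum_{i=1}^m v_i$ is interior. Monotonicity and scaling give $f(\rho x)\ge\rho^\theta f(x)$, so f has polynomial growth.

Let $U_\rho$ be the Boolean or Gaussian noise operator. In either case $U_\rho f(x)=\mathbb Ef(Y)$, where Y has independent coordinates and mean $\rho x$. Jensen's inequality in each coordinate gives

$$U_\rho f(x)\ge f(\rho x)\ge\rho^\theta f(x).$$

Decompose $f=\sum_jf_j$ by Walsh or Hermite degree. Pairing with $f\ge0$ yields

$$\sum_j\frac{1-\rho^j}{1-\rho}\|f_j\|_2^2\le\frac{1-\rho^\theta}{1-\rho}\|f\|_2^2.$$

As $\rho\uparrow1$, the left side increases to $\sum_jj\|f_j\|_2^2$. This is the Dirichlet form in each case. □

**Lemma 2.2** (Ehrhard)**.** *If $f\in W^{1,2}(\gamma_m)$ is nonnegative and nonzero, and $\int|\nabla f|^2d\gamma_m\le\lambda\int f^2d\gamma_m$ with $\lambda>0$, then $\gamma_m\{f>0\}\ge q(\lambda)$.*

*Proof.* The Gaussian rearrangement inequality [6, 5] says that the nondecreasing function u on $(\mathbb R,\gamma_1)$ with the same law as f lies in $W^{1,2}(\gamma_1)$ and has no larger Dirichlet integral.

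Suppose $\gamma_m\{f>0\}=T(h)$ with $h>h_\lambda$. Then u vanishes on $(-\infty,h]$. The function $\zeta=\mathrm{He}_\lambda'/\mathrm{He}_\lambda$ is bounded on $[h,\infty)$, since it is continuous there and asymptotic to $\lambda/z$. It satisfies $\zeta'=z\zeta-\lambda-\zeta^2$, so

$$(u'^2-\lambda u^2)\varphi=(u'-\zeta u)^2\varphi+(\zeta u^2\varphi)'.$$

Integrate from h to infinity along a sequence on which $u^2\varphi\to0$. The left integral is nonpositive, hence $u'=\zeta u$. Since $u(h)=0$, this forces $u=0$, a contradiction. □

## 3 Rearrangement on the discrete cube

The Gaussian rearrangement of a nonconstant function on the cube has jumps, and hence infinite energy. We remove the jumps by multiplying the function by an independent random variable with a power tail. The discrete energy must keep its coefficient 1 in this process, since any fixed larger factor would swamp the term $\theta^{1/3}$.

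### 3.1 A weighted isoperimetric inequality

Let $I=\varphi\circ T^{-1}$, with $I(0)=0$. On $(0,1)$ it satisfies $I''=-1/I$. For $\mu\ge0$ and $|r|\le1$ define

$$\eta(r)=\frac{(1+r)\log(1+r)+(1-r)\log(1-r)}2,\qquad G\big(\mu(1+r),\mu(1-r)\big)=\mu\sqrt{2\eta(r)}.$$

Thus $\eta(0)=\eta'(0)=0$ and $\eta''(r)=1/(1-r^2)$. The function G is continuous, symmetric and homogeneous of degree one on $\mathbb R_+^2$. Its square is smooth in the open quadrant.

**Lemma 3.1.** *The function G is convex. For $x,y\in[0,1/16]$,*

$$I\Big(\frac{x+y}2\Big)^2\le\Big(\frac{I(x)+I(y)}2\Big)^2+G(x,y)^2.\tag{1}$$

*Proof.* On $[0,1)$, the function $2\eta\eta''-\eta'^2$ starts at zero and has derivative $2\eta\eta'''\ge0$. So $\sqrt\eta$ is convex and increasing on $[0,1]$. Being even, it is convex on $[-1,1]$. Its perspective is convex, and so is G.

We next show that $J(x)=x/I(x)$ is increasing and concave on $(0,1/16]$. Write $x=T(z)$ and $R_j=\int_0^\infty s^j\exp(-zs-s^2/2)\,ds$. Then

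$$J(x)=R_0,\qquad J'(x)=\frac{R_1}{\varphi(z)},\qquad J''(x)=\frac{R_2-zR_1}{\varphi(z)^2}.$$

Integration by parts gives $2R_1=zR_2+R_3\ge zR_2$. Since $T(\sqrt2)>1/16$, we have $z\ge\sqrt2$. Hence $R_2\le zR_1$, as required.

Let $x=\mu(1+r)$ and $y=\mu(1-r)$ be positive. Apply Jensen's inequality to J with weights proportional to $1/x$ and $1/y$. The resulting mean is the harmonic mean of x and y, which is at most μ. Therefore

$$\frac1{I(x)}+\frac1{I(y)}\le\Big(\frac1x+\frac1y\Big)J(\mu)=\frac2{(1-r^2)I(\mu)}.$$

For fixed μ, the function $D(r)=I(\mu)-(I(x)+I(y))/2$ has $D(0)=D'(0)=0$. The last display gives $D''\le\mu^2\eta''/I(\mu)$. Integrating twice, we obtain

$$I(\mu)^2-(I(\mu)-D)^2\le2I(\mu)D\le2\mu^2\eta(r).$$

Continuity covers $xy=0$. □

Below we use the convention $0/0=0$.

**Lemma 3.2.** *Let $g:\{\pm1\}^m\to[0,1/16]$ and $w:\{\pm1\}^m\to[0,\infty)$, with $w>0$ wherever $g>0$. Then*

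$$\frac{I(\mathbb Eg)^2}{\mathbb Ew}\le\mathbb E\frac{I(g)^2}w+\sum_i\mathbb E\frac{2G(g(\sigma),g(\sigma^i))^2}{w(\sigma)+w(\sigma^i)}.\tag{2}$$

*Proof.* By adding a constant to w and letting it decrease to zero, we may assume $w>0$. For $m=1$, divide (1) by $\mathbb Ew$ and use the Cauchy–Schwarz bound $(\mathbb EI(g))^2\le\mathbb Ew\cdot\mathbb E[I(g)^2/w]$.

In general, let $g_i,w_i$ be the averages of $g,w$ over the first i coordinates. The one-dimensional case gives

$$\mathbb E\frac{I(g_i)^2}{w_i}-\mathbb E\frac{I(g_{i-1})^2}{w_{i-1}}\le\mathbb E\frac{2G(g_{i-1}(\sigma),g_{i-1}(\sigma^i))^2}{w_{i-1}(\sigma)+w_{i-1}(\sigma^i)}.$$

Since G is nonnegative and convex, $(x,y,s)\mapsto G(x,y)^2/s$ is convex for $s>0$. Jensen's inequality bounds the right side by term i of the sum in (2). Sum over i. □

### 3.2 A smoothing law

For $k>2$ and $\alpha,t>0$ put

$$g_\alpha(t)=\frac1{16}\Big(1+\frac t\alpha\Big)^{-k},\qquad w_\alpha=-g_\alpha',\qquad g_0=w_0=0.$$

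The substitution $z=1/(1+t)$ gives

$$V:=\int_0^\infty2t\,g_1(t)\,dt=\int_0^\infty t^2w_1(t)\,dt=\frac1{16}\int_0^1kz^{k-3}(1-z)^2\,dz.\tag{3}$$

**Lemma 3.3.** *There is an exponent $k\in(2,3)$ such that, for all $\alpha,\beta\ge0$,*

$$\int_0^\infty\frac{2G(g_\alpha,g_\beta)^2}{w_\alpha+w_\beta}\,dt\le V\Big(\frac{\alpha-\beta}2\Big)^2.\tag{4}$$

*Proof.* Both sides are symmetric and homogeneous of degree two in $(\alpha,\beta)$. It suffices to take $\alpha=1+s$ and $\beta=1-s$ with $0<s\le1$. For $z=1/(1+t)$ we have $16g_{1\pm s}=z^kA_\pm$ and $16w_{1\pm s}=z^{k+1}B_\pm$, where

$$A_\pm=\Big(\frac{1\pm s}{1\pm sz}\Big)^k,\qquad B_\pm=\frac{kA_\pm}{1\pm sz}.$$

By (3), the right side of (4) minus the left side equals $\frac1{16}\int_0^1z^{k-3}F\,dz$, with

$$F(k,z,s)=k(1-z)^2s^2-\frac{2G(A_+,A_-)^2}{B_++B_-}.$$

We first control $F/s^4$ for $k\in[2,3]$. On the region $0\le z\le1$, $|s|\le1/2$, the function F is smooth and even in s. There,

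$$A_\pm=1\pm k(1-z)s+O(s^2),\qquad G(A_+,A_-)^2=k^2(1-z)^2s^2+O(|s|^3),$$

and $B_++B_-=2k+O(s^2)$. The terms of F through order two vanish, and evenness removes the cubic term. Hence $F/s^4$ extends continuously to $s=0$ on this compact region.

For $1/2\le s\le1$ and $0\le z<1$, we have $A_\pm\le8$ and $B_+\ge1$. Thus $F/s^4$ is bounded there too, and it is continuous when $z\le1/2$. In summary, $F\ge-Ls^4$ throughout for an absolute constant L, and $F/s^4$ is continuous on $[2,3]\times[0,1/2]\times[0,1]$.

At $k=2$ and $z=0$, the function F is the deficit in the two-point logarithmic Sobolev inequality:

$$F(2,0,s)=2s^2-(1+s)^2\log(1+s)-(1-s)^2\log(1-s)+(1+s^2)\log(1+s^2).$$

Its value and first derivative vanish at $s=0$. Its second derivative is

$$2\log\frac{1+s^2}{1-s^2}+\frac{4s^2}{1+s^2}\ge4s^2.$$

So $F(2,0,s)\ge s^4/3$. By uniform continuity, there is $z_0\in(0,1/2)$ with $F\ge s^4/4$ whenever $2\le k\le2+z_0$ and $0\le z\le z_0$. For such $k>2$,

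$$(k-2)\int_0^1z^{k-3}F\,dz\ge s^4\Big(\frac{z_0^{k-2}}4-L\big(1-z_0^{k-2}\big)\Big).$$

The bracket is independent of s and tends to $1/4$ as $k\downarrow2$. □

Fix this k and define

$$C_0=\frac1V\int_0^\infty\frac{I(g_1)^2}{w_1}\,dt.$$

The standard bound $I(x)^2\le2x^2\log(1/x)$ makes the integrand $O((1+t)^{1-k}\log(2+t))$. Thus $C_0$ is finite.

*Proof of the lower bound in Theorem 1.2.* Put $M(t)=\mathbb E\,g_{f(\sigma)}(t)$. This function is smooth, has negative derivative, and decreases from $\mathbb P[f>0]/16$ to zero. Scaling t shows that

$$\int_0^\infty2t\,g_\alpha\,dt=V\alpha^2,\qquad\int_0^\infty\frac{I(g_\alpha)^2}{w_\alpha}\,dt=C_0V\alpha^2.$$

For each t, apply (2) to the functions $\sigma\mapsto g_{f(\sigma)}(t)$ and $\sigma\mapsto w_{f(\sigma)}(t)$. Integrate in t and use (4) on each edge. We obtain

$$\int_0^\infty\frac{I(M)^2}{|M'|}\,dt\le V\big(C_0\,\mathbb Ef^2+\mathcal E(f)\big)\le(\lambda+C_0)\int_0^\infty2tM\,dt.\tag{5}$$

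Choose h with $T(h)=\mathbb P[f>0]/16$. Define $u(z)=0$ for $z\le h$, and define it by $M(u(z))=T(z)$ for $z>h$. Then u is continuous and nondecreasing, and $u'=\varphi/|M'(u)|$ on $(h,\infty)$. Substituting $t=u(z)$ gives

$$\int u'^2\,d\gamma_1=\int_0^\infty\frac{I(M)^2}{|M'|}\,dt,\qquad\int u^2\,d\gamma_1=\int_0^\infty2tM\,dt.$$

By (5) and Lemma 2.2, $\mathbb P[f>0]\ge T(h)\ge q(\lambda+C_0)$. □

**Corollary 3.4.** *Suppose a proper cone K has a θ-potential, and $v_i\in K$. Then $\mathbb P[\sum_iX_iv_i\in K]$ is at least $q(\theta)$ for independent standard Gaussians. It is at least $q(\theta+C_0)$ for all independent symmetric $X_i$.*

*Proof.* Fix $v_0\in\operatorname{int}K$. For Gaussians and uniform signs, Lemmas 2.1 and 2.2 and the bound just proved give these estimates for the event $\delta v_0+\sum_iX_iv_i\in\operatorname{int}K$, for each $\delta>0$. As $\delta\downarrow0$, these events decrease to $\{\sum_iX_iv_i\in K\}$. General symmetric coefficients have the law of $(\sigma_i|X_i|)_i$ with independent uniform signs. Condition on $(|X_i|)_i$. □

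## 4 Sharpness in elementary symmetric cones

Let $E_j$ be the elementary symmetric polynomial of degree j on $\mathbb R^m$. For $2\le d\le m$, the polynomial

$$E_d(x+t\mathbf 1)=\sum_{j=0}^d\binom{m-j}{d-j}E_j(x)\,t^{d-j}$$

is real-rooted, being a multiple of a derivative of $\prod_i(x_i+t)$. Its hyperbolicity cone $K_{d,m}$ consists of the x for which all roots are nonpositive. This cone contains $\mathbb R_+^m$, and $E_1,\dots,E_d$ are nonnegative on it.

If both x and $-x$ lie in $K_{d,m}$, then $E_1(x)=E_2(x)=0$, so $x=0$. Thus $K_{d,m}$ is proper. By Güler's theorem [11], $-\log E_d$ is a d-self-concordant barrier on it.

**Proposition 4.1.** *Fix $d\ge2$. For independent identically distributed $X_i$ with mean zero and variance one,*

$$\limsup_{m\to\infty}\mathbb P[(X_1,\dots,X_m)\in K_{d,m}]\le q(d).$$

*Proof.* We use the classical Hermite limit for symmetric statistics [16]. Put $Y_i=X_i/\sqrt m$ and $p_j=\sum_iY_i^j$. Then $p_1$ converges in law to a standard Gaussian Z, and $p_2\to1$ in probability. Finite variance gives $\max_i|Y_i|\to0$ in probability, so $p_j\to0$ for $j\ge3$. Compare the formal identities

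$$\sum_jE_j(Y)s^j=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}p_js^j}j\Big),\qquad\sum_j\frac{\mathrm{He}_j(Z)}{j!}s^j=\exp(Zs-s^2/2).$$

They show that $(j!\,E_j(Y))_{j\le d}$ converges in law to $(\mathrm{He}_j(Z))_{j\le d}$. The nonnegative orthant is closed, so the upper limit in the statement is at most

$$\mathbb P[\mathrm{He}_j(Z)\ge0\text{ for all }j\le d].$$

On this event, $\mathrm{He}_d(Z+t)=\sum_j\binom dj\mathrm{He}_j(Z)t^{d-j}>0$ for every $t>0$. Hence $Z\ge h_d$. □

*Completion of the proofs of Theorems 1.1 and 1.2.* Corollary 3.4 gives the lower bounds in Theorem 1.1. For the upper bounds, put $d=\lfloor\theta\rfloor$ and take the coordinate vectors in $K_{d,m}$. For $d=1$, take m copies of 1 in $\mathbb R_+$, where the probability tends to $1/2=q(1)$.

Apply Lemma 2.1 to the same lists with $v_0$ small. Since the cube is finite, f is then positive exactly at those σ with $\sum_i\sigma_iv_i\in K$. This proves the last assertion of Theorem 1.2.

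For integers $d\to\infty$, the largest Hermite zero satisfies [13, Section 18.16(v)]

$$h_d=2(d+\tfrac12)^{1/2}-a(d+\tfrac12)^{-1/6}+O(d^{-5/6}).$$

Together with $T(h)\sim\varphi(h)/h$, this gives

$$q(d)\sim(8\pi d)^{-1/2}\exp(-2d+2ad^{1/3}-1).\tag{6}$$

A bounded shift of d changes the right side by a bounded factor. Monotonicity of q now gives the stated order for all real $\theta\ge1$. □

## 5 Norm cones and their duals

**Lemma 5.1.** *For $2\le p<\infty$, the function $H(t,x)=(t^2-\|x\|_p^2)^{p/2}$ on $P_{p,N}$, extended by zero, is a p-potential.*

*Proof.* The function is continuous, homogeneous of degree p, and positive exactly in the interior. It remains to examine a direction $(1,y)$ with $\|y\|_p\le1$.

Consider an interior point with $x\ne0$, and rescale it so that $\|x\|_p=1<t$. Put

$$Q(s)=(t+s)^2-\|x+sy\|_p^2,\qquad c=\sum_i|x_i|^{p-2}x_iy_i.$$

At $s=0$ we have $Q=t^2-1$ and $Q'=2(t-c)$. Hölder's inequality gives $\sum_i|x_i|^{p-2}y_i^2\le1$, so

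$$Q''=2-2(p-1)\sum_i|x_i|^{p-2}y_i^2+2(p-2)c^2\ge-2(p-2)(1-c^2).$$

The second derivative of $Q^{p/2}$ has the sign of $(p/2-1)Q'^2+QQ''$. This quantity is at least

$$2(p-2)\big[(t-c)^2-(t^2-1)(1-c^2)\big]=2(p-2)(tc-1)^2\ge0.$$

Along the axis $x=0$ we have $H=t^p$. Any other line meets the axis at most once, and H is $C^1$ in the interior. So H is convex on the interior part of every line with direction in the cone. That part is empty or an open ray, and H vanishes at its endpoint. Since $H\ge0$, its zero extension is convex and nondecreasing. □

*Proof of Theorem 1.3.* Lemma 5.1 and Corollary 3.4 give the positivity bounds. By (6), they are at least $\exp(-Cp)$ for an absolute constant C.

The support reduction in [12, Section 3] uses the barrier only through positivity. It proves that $\mathrm{sp}_K(\varepsilon,r)=O(\theta/\varepsilon^2+r)$ whenever all lists in K, with all independent symmetric coefficients, have positivity probability at least $\exp(-2\theta)$. This gives the upper bound $O(p/\varepsilon^2+r)$.

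For the lower bounds, consider the epigraph of any norm. Suppose unit vectors $y_1,\dots,y_n$ satisfy

$$\Big\|\sum_ix_iy_i\Big\|\ge\frac12\|x\|_1\qquad\text{for all }x\in\mathbb R^n.\tag{7}$$

An ε-sparsifier w of the list $(1,y_i)$ satisfies

$$\Big\|\sum_i\big(\varepsilon\pm(w_i-1)\big)y_i\Big\|\le\sum_i\big(\varepsilon\pm(w_i-1)\big).$$

Add the two inequalities, then apply the triangle inequality and (7). This gives $\|w-\mathbf 1\|_1\le2\varepsilon n$. Hence $|\operatorname{supp}w|\ge(1-2\varepsilon)n$.

Now let $N=2^p$ and $K=P_{p,N}$. Index the coordinates by $\sigma\in\{\pm1\}^p$ and set $y_i(\sigma)=\sigma_i/2$ for $i\le p$. These are unit vectors in $\ell_p^N$. They satisfy (7) with $n=p$, because $\|\cdot\|_p\ge\|\cdot\|_\infty$.

The dual $K^*$ is the epigraph of the conjugate norm $\|\cdot\|_{p'}$. Its coordinate vectors satisfy (7) with $n=N$, because $\|x\|_{p'}\ge N^{-1/p}\|x\|_1$. Both norms are strictly convex, so both lists have interior sums. Therefore

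$$\mathrm{sp}_K(1/4)\ge p/2,\qquad\mathrm{sp}_{K^*}(1/4)\ge N/2.$$

Carathéodory's theorem gives $\mathrm{sp}_{K^*}(1/4)\le N+1$.

Finally, a barrier on K restricts to a barrier on the unit ball of $\ell_p^N$ with no larger parameter. For $p>2$, every self-concordant barrier on that ball has parameter $\Omega(N^{1-2/p})$ with an absolute constant; see [4, Lemma 11] and [14, Section 4.3]. Here $N^{1-2/p}=N/4$. □

## References

[1] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC* (2015), 361–369.

[2] S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25 (1997), 206–214.

[3] B. Bollobás, J. Lee and S. Letzter. Eigenvalues of subgraphs of the cube. *European Journal of Combinatorics* 70 (2018), 125–148.

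[4] S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *STOC* (2018), 1130–1137.

[5] E. A. Carlen and C. Kerce. On the cases of equality in Bobkov's inequality and Gaussian rearrangement. *Calculus of Variations and Partial Differential Equations* 13 (2001), 1–18.

[6] A. Ehrhard. Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Annales scientifiques de l'École Normale Supérieure* 17 (1984), 317–332.

[7] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917 (2026).

[8] S. Friedland and W. K. Hayman. Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions. *Commentarii Mathematici Helvetici* 51 (1976), 133–161.

[9] J. Friedman and J.-P. Tillich. Generalized Alon–Boppana theorems and error-correcting codes. *SIAM Journal on Discrete Mathematics* 19 (2005), 700–718.

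[10] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97 (1975), 1061–1083.

[11] O. Güler. Hyperbolic polynomials and interior point methods for convex programming. *Mathematics of Operations Research* 22 (1997), 350–377.

[12] Y. Liu. Linear-size sparsification from self-concordant barriers. hexagon:2611.00696v1 (2026).

[13] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark, editors. NIST handbook of mathematical functions. Cambridge University Press, 2010.

[14] V. Pirau and R. Hildebrand. Improving the lower bound on the barrier parameter. arXiv:2612.13010 (2026).

[15] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147 (2026).

[16] H. Rubin and R. A. Vitale. Asymptotic distribution of symmetric statistics. *Annals of Statistics* 8 (1980), 165–170.

[17] A. Samorodnitsky. A modified logarithmic Sobolev inequality for the Hamming cube and some applications. arXiv:0807.1679 (2008).

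[18] J. Saunderson. Sparsification of sums with respect to convex cones. arXiv:2512.21812 (2025).
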